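# Beyond the CLT Rate: The Exact Risk of Linear System Identification under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Tu showed that least squares identifies a linear dynamical system from $N$ transitions with squared error at most about $\operatorname{tr}(\Sigma_{\mathcal W})\operatorname{tr}(\Gamma_T^{-1})/N$, the value given by its central limit theorem. We determine the best error of any estimator when the noise is uniform on an arbitrary convex body, or has a smooth positive log-concave density on it. For stable systems in dimension $d$, after a polynomial burn-in, the local minimax risk is
$$
(1\pm d^{-c})\,\frac{d}{\beta^2}\cdot\frac{\operatorname{tr}(\Pi)\operatorname{tr}(\Gamma_T^{-1})}{N^2},\qquad \beta=0.903\ldots
$$
The matrix $\Pi$ depends only on the boundary of the noise law. For uniform noise it describes the minimal surface area position of the body. The centroid of the membership set attains this risk, and does so for all quadratic losses at once. With many trajectories, the formula extends to a class of marginally stable and explosive systems after the Gramian is reweighted. The proof computes, in every direction, the covariance of a high-dimensional Poisson polytope.

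## 1. Introduction

How accurately can a linear dynamical system (LDS) be identified from $N$ observed transitions? Zhou and Tu [1] argue that an answer should be sharp on each instance, since bounds that are only minimax optimal can lose a factor of the dimension on anisotropic systems. Their benchmark is the central limit theorem (CLT) of ordinary least squares (OLS). They prove that OLS meets it in Frobenius norm, with the sharp constant, after a polynomial burn-in. Bounded log-concave noise is one of the two families that they single out.

The CLT rate describes one estimator, and under bounded noise it can be far from the statistical complexity of the instance. Set-membership methods reach squared error of order $N^{-2}$ up to logarithms [2, 3], and this order cannot be improved [4]. These upper and lower bounds differ by polynomial factors in the dimension, even for noise on a cube. They do not identify which features of the noise and the dynamics govern the error.

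We give the exact answer in high dimension. It has the same trace-times-trace form as the CLT rate, but the noise covariance is replaced by a matrix $\Pi$ built from the normals to the support of the noise. The result holds for every convex body, and for uniform noise the burn-in does not depend on the body. It also holds direction by direction, so it covers the anisotropic instances that motivate [1]. The optimal estimator has no tuning parameters: it is the centroid of the set of matrices consistent with the data.

We first show that this set is close to a polytope cut out by a Poisson process of half-spaces. We then compute its covariance. It has dimension $d^2$, has no symmetry in general, and comes from an experiment with infinite Fisher information. Three tools make the computation possible:

- an exact integration-by-parts identity;
- a bound, obtained from scale invariance, on the influence of one half-space;
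- a recursion showing that one-dimensional posterior marginals are smooth.

Section 2 sets up the problem and identifies the target rate. Section 3 states the results, Section 4 reduces them to three intermediate statements, and Section 5 lists open questions. Complete proofs are in Appendices A–C.

### 1.1 Related Work

Finite-sample analysis of OLS goes back to [5] for one trajectory and [6] for many. The sharp Frobenius constant is due to [1]. Hu and Li [7] use the shape of a smooth, everywhere positive noise density to improve on OLS at the usual rate.

For noise on a cube, Li et al. [2] bound the diameter of the membership set by $\tilde O(d^{3.5}/T)$. Xu and Li [3] treat general convex sets. Zeng, Yu and Ozay [4] prove a lower bound of order $1/T$, and ask for the dimension dependence and for more general noise sets. Yi and Neykov [8] give non-asymptotic bounds for scalar regression with uniform noise. In fixed dimension, non-Gaussian limit experiments and the efficiency of Bayes estimators under jump densities are classical [9, 10].

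The constant $\beta$ appears in the Bayes-optimal learning curve of the perceptron [11]. Barbier et al. [12] prove the corresponding replica formulas for a scalar response, independent design entries, and sample size proportional to the dimension. Gaussian smoothing of Fisher information appears in [13, 14]. Here the response has growing dimension, the design has dependent coordinates and is generated by the noise, and the sample size has no upper bound. High-dimensional Poisson cells with rotation-invariant law are studied in [15].

Our argument uses the cavity method [16]. Controlling correlations through the information gained from extra observations is an idea of Montanari [17]. The CLT for inner products of log-concave vectors was studied in [18]; we prove the conditional version that we need.

## 2. Background and Problem Statement

We use the model of [1]:
$$
x_{t+1}=Ax_t+w_t,\qquad x_0=0,\qquad w_t\overset{\rm iid}{\sim}\mathcal W .
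$$
The noise is centered with covariance $\Sigma_{\mathcal W}$, and its support is a known convex body $K\subset\mathbb R^d$. We observe $x_1,\dots,x_{T+1}$ along $m$ independent trajectories, and usually omit the trajectory index. Put $N=mT$, $D=d^2$, $\Sigma_t=\mathbb E x_tx_t^\top$ and $\Gamma_T=T^{-1}\sum_{t\le T}\Sigma_t$. The estimator $\hat A$ is the centroid of the membership set
$$
\{B:\ x_{t+1}-Bx_t\in K\text{ for every observed transition}\}.
$$

A *quadratic loss* is a positive semidefinite quadratic form on $\mathbb R^{d\times d}$. Examples are squared Frobenius error, prediction error, and the squared error of one entry. We write $|\cdot|$ for Euclidean and Frobenius norms. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. The standard normal density and distribution function are $\varphi$ and $\Phi$, and
$$
\beta:=\int_{\mathbb R}\frac{\varphi^2}{\Phi}=0.903\ldots
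$$

### 2.1 The Target Rate

Let $p$ be the noise density. The *boundary measure* $\sigma$ is the image, under the inner unit normal map, of surface measure on $\partial K$ weighted by $p$.

The following heuristic is only motivation. A noise vector at distance $b$ from a boundary point with normal $n$ imposes the constraint $n^\top\Delta x_t\le b$ on the error $\Delta$. If the other samples leave $n^\top\Delta x_t$ Gaussian with standard deviation $s$, such constraints carry Fisher information $\beta/s$ per unit intensity. Requiring the error covariance to be the inverse of the total information gives a fixed point equation. By homogeneity, it splits into one equation for the noise and one for the dynamics:
$$
\Pi^{-1}=\int\frac{nn^\top}{\sqrt{n^\top\Pi n}}\,d\sigma(n),\qquad
\Upsilon=\frac1T\sum_{t=1}^T\frac{\Sigma_t}{\sqrt{\operatorname{tr}(\Upsilon^{-1}\Sigma_t)/d}} . \tag{2.1}
$$
Each has a unique positive definite solution, and both solutions transform like covariance matrices (Appendix B.1). Let $G$ be a $d\times d$ standard Gaussian matrix, and put
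$$
Z_\star:=\frac{\sqrt d}{\beta N}\,\Pi^{1/2}G\,\Upsilon^{-1/2}.
$$

> **Goal.** Show that for every quadratic loss $L$, the value $\mathbb EL(Z_\star)$ is both the risk of $\hat A$ and the local minimax risk.

### 2.2 Assumptions for the Finite-Sample Analysis

**Assumption 2.1 (Noise).** We have $p=e^{-V}$ on $K$, with $V$ convex. In coordinates where $\Pi=I$, the following hold for some $\zeta\ge2$:

1. $K$ contains a ball of radius $1/\zeta$ and has diameter at most $\zeta$.
2. $V$ and $\nabla V$ are $\zeta$-Lipschitz on $K$.
3. $\int\langle n,v\rangle_+\,d\sigma\ge|v|/\zeta$ for all $v$.

Some finite $\zeta$ works whenever $\nabla V$ is Lipschitz, as for truncated Gaussians. For the uniform law on any convex body, $\zeta=2d$ works (Appendix B.1).

For the dynamics we use one of two parameters. The first measures how much the shape of $\Sigma_t$ changes over time:
$$
\chi:=\max_{t\le T}\frac{d\,\lambda_{\max}(\Upsilon^{-1}\Sigma_t)}{\operatorname{tr}(\Upsilon^{-1}\Sigma_t)} .
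$$
The second applies to strictly stable $A$. It is the least integer $\tau\ge1$ with $A^\tau\Sigma_\infty(A^\tau)^\top\preceq\Sigma_\infty/4$. Neither depends on the choice of coordinates.

## 3. Main Results

**Theorem 3.1 (Quadratic losses).** There are universal constants $c,C,d_0>0$ with the following property. Suppose that $d\ge d_0$, that Assumption 2.1 holds, and that one of the following holds.

- (i) *Many trajectories:* $m\ge(d\zeta)^C$ and $\chi\le d^{c}$, with $T$ arbitrary.
- (ii) *Stable dynamics:* $A$ is strictly stable and $T\ge\tau(d\zeta)^C$, with $m\ge1$ arbitrary. In this case take $\Upsilon:=\Gamma_T$.

Let $\mathcal N=\{B:|\Pi^{-1/2}(B-A)\Upsilon^{1/2}|\le(d\zeta)^C/N\}$. Then for every quadratic loss $L$,
$$
\big|\mathbb E_AL(\hat A-A)-\mathbb EL(Z_\star)\big|\le d^{-c}\,\mathbb EL(Z_\star),
$$
$$
\inf_{\tilde A}\sup_{B\in\mathcal N}\mathbb E_BL(\tilde A-B)\ge(1-d^{-c})\,\mathbb EL(Z_\star).
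$$
The infimum is over all estimators, including those that know $\mathcal W$ and $\mathcal N$.

For the Frobenius norm, the optimal risk is therefore
$$
\mathbb E|Z_\star|^2=\frac{d}{\beta^2}\cdot\frac{\operatorname{tr}(\Pi)\operatorname{tr}(\Upsilon^{-1})}{(mT)^2}. \tag{3.1}
$$

**Comparison with the CLT rate.** For stable dynamics, the ratio of (3.1) to the CLT rate does not depend on $A$.

| Uniform noise on | $\Pi$ | Optimal risk / CLT rate |
|---|---|---|
| a parallelepiped | $3\Sigma_{\mathcal W}$ | $3d/(\beta^2N)$ |
| an ellipsoid | $(d+2)\Sigma_{\mathcal W}$ | $d(d+2)/(\beta^2N)$ |

The cube $[-1,1]^d$ and its inscribed ball both have $\Pi=I$, although their variances differ by a factor of order $d$. For the cube with $\Gamma_T\asymp I$, the optimal Frobenius error has order $d^{3/2}/N$.

**The role of the body.** For uniform noise, (2.1) says that $\Pi^{-1/2}K$ has isotropic surface area measure. By Petty's theorem [19], this is the position of minimal surface area. Let $\partial_K$ be the least surface area of a volume-one linear image of $K$. Then
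$$
(\det\Pi)^{1/d}=\big(d\operatorname{vol}(K)^{1/d}/\partial_K\big)^2 .
$$
At fixed volume, the isoperimetric inequality and Ball's reverse inequality [20] show that ellipsoids maximize this quantity and simplices minimize it.

**Unstable dynamics.** Suppose that $A\Sigma_{\mathcal W}A^\top$ is a multiple of $\Sigma_{\mathcal W}$. This includes random walks, rotations with isotropic noise, and their explosive multiples. Then $\Sigma_t=\gamma_t\Sigma_{\mathcal W}$ for scalars $\gamma_t$, so $\chi=1$ and $\Upsilon=(T^{-1}\sum_t\sqrt{\gamma_t})^2\Sigma_{\mathcal W}$. For the random walk, $\Upsilon\sim\frac49T\Sigma_{\mathcal W}$, whereas $\Gamma_T\sim\frac12T\Sigma_{\mathcal W}$.

**Theorem 3.2 (Operator norm).** In the setting of Theorem 3.1, put
$$
\gamma_{\rm op}:=\frac{d}{(mT)^2}\Big(\|\Pi\|_{\rm op}\operatorname{tr}(\Upsilon^{-1})+\operatorname{tr}(\Pi)\|\Upsilon^{-1}\|_{\rm op}\Big).
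$$
Then $\mathbb E_A\|\hat A-A\|_{\rm op}^2\lesssim\log^4(d)\,\gamma_{\rm op}$, and the minimax risk over $\mathcal N$ is $\gtrsim\gamma_{\rm op}$.

## 4. Proof Ideas: Poisson Approximation and a Covariance Identity

### 4.1 Reduction to a Poisson Cell

Choose coordinates with $\Pi=I$, so that $\int nn^\top d\sigma=I$. Let $\Lambda$ be a large fixed power of $d\zeta$, rounded up to an integer. Put $\mathfrak m=m$ in case (i) and $\mathfrak m=T/\tau$ in case (ii). We may assume $\mathfrak m\ge2\Lambda^{40}$.

In case (i), let $c_t=(\operatorname{tr}(\Upsilon^{-1}\Sigma_t)/d)^{1/2}$. In case (ii), let $c_t=1$ and $\ell=\tau\Lambda$, and replace $\Upsilon$ by $\Sigma_\ell$. This changes $\Upsilon$ by a factor $1\pm C/\Lambda$. In both cases the $c_t$ average to one. Rescale by
$$
h=\frac{\beta N}{\sqrt d}\Delta\Upsilon^{1/2},\qquad \hat x_t=\frac{\Upsilon^{-1/2}x_t}{c_t\sqrt d},\qquad \varepsilon_t=\frac{dc_t}{\beta N}.
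$$
Then $Z_\star$ becomes $G$. The membership set, translated by $-A$, becomes
$$
\mathcal S=\{h:\ w_t-\varepsilon_th\hat x_t\in K\text{ for every transition}\}.
$$

Let $Q_t$ be the law of $\hat x_t$ in case (i), and of $\hat x_\ell$ in case (ii). Let $R_t$ be its covariance and let $\rho_t=m\varepsilon_t$. Each $Q_t$ is centered and log-concave. With $\chi=1$ in case (ii),
$$
\operatorname{tr}R_t=1,\qquad\|R_t\|_{\rm op}\le\chi/d,\qquad\beta\sum_t\rho_tR_t=I. \tag{4.1}
$$
Let $\nu$ be the image of $\sum_t\rho_t\,\sigma\otimes Q_t$ under $(n,x)\mapsto a=nx^\top$. It has total mass $D/\beta$, and
$$
\int a\,d\nu=0,\qquad\beta\int\langle a,v\rangle^2d\nu=|v|^2 . \tag{4.2}
$$
The *Poisson cell* is
$$
\mathcal Z=\{h:\langle a_j,h\rangle\le b_j\text{ for all }j\},
$$
where $(a_j,b_j)$ is a Poisson process with intensity $\nu(da)\,db$ on $b>0$. We write $\operatorname{cen}$ and $\operatorname{Cov}$ for the mean and covariance of the uniform law on a convex body.

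**Proposition 4.1.** The sets $\mathcal S$ and $\mathcal Z$ can be coupled so that
$$
\mathbb E|\operatorname{cen}\mathcal S-\operatorname{cen}\mathcal Z|^2+\mathbb E\|\operatorname{Cov}\mathcal S-\operatorname{Cov}\mathcal Z\|_{\rm op}\le d^{-2}.
$$

### 4.2 The Covariance of the Cell

**Theorem 4.2.** There is a universal $c_0>0$ such that, if $d$ is large and $\chi\le d^{c_0}$, then
$$
P_0:=\mathbb E[\operatorname{cen}\mathcal Z\otimes\operatorname{cen}\mathcal Z]=\mathbb E\operatorname{Cov}\mathcal Z
\qquad\text{and}\qquad\|P_0-I_D\|_{\rm op}\lesssim d^{-c_0/8}.
$$
Moreover, $\mathbb E\|\operatorname{cen}\mathcal Z\|^2\lesssim\log^4(d)\,\mathbb E\|G\|^2$ for every norm.

The proof regards the cell as a posterior $\mu$, with a weak Gaussian prior of precision $\lambda$ and slightly softened walls. Let $P$ be the expected posterior covariance, and let $F_a$ be the posterior distribution function of $\langle a,\theta\rangle$. Apart from the softening, integration by parts gives
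$$
I-\lambda P=\mathbb E\int a\otimes\operatorname{Cov}_\mu\big(\log F_a(\langle a,\theta\rangle),\,\theta\big)\,d\nu(a).
$$
We show that $F_a$ is nearly Gaussian with a deterministic variance $s_a^2$, and that only the linear part of $\log F_a$ contributes. The right side then becomes $\big(\beta\int a\otimes a\,s_a^{-1}d\nu\big)P$. Each $s_a^2$ lies between the extreme eigenvalues of $P$, and this forces both eigenvalues to be close to one.

### 4.3 Proof of the Main Results

**Proposition 4.3.** Give the dynamics matrix the uniform prior on $\{A+\Delta:|h|\le\Lambda^3\}$. Then the expected posterior covariance of $h$ is at least $(1-Cd^{-c_0/8})I$.

Proposition 4.1 and Theorem 4.2 show that the second moment matrix of $\operatorname{cen}\mathcal S$ is $I+O(d^{-c_0/8})$ in operator norm. Undoing the rescaling gives the first claim of Theorem 3.1. The second follows from Proposition 4.3, since the prior is supported in $\mathcal N$.

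For Theorem 3.2, Chevet's inequality gives $\mathbb E\|Z_\star\|^2_{\rm op}\asymp\gamma_{\rm op}$; see [1, Proposition 2.1]. Every norm satisfies $\|h\|^2\le|h|^2\,\mathbb E\|G\|^2$. Proposition 4.1 therefore transfers the last claim of Theorem 4.2 to $\mathcal S$. For the lower bound, apply Theorem 3.1 to the losses $|\Delta^\top u|^2$ and $|\Delta v|^2$, where $u$ and $v$ are top unit eigenvectors of $\Pi$ and $\Upsilon^{-1}$. ∎

## 5. Conclusion and Future Work

For noise with a hard convex boundary, we have found the instance-optimal risk with its constant, and an estimator that attains it.

The result has limits. The exponents $c$ and $C$ are not optimized, and the constant $\beta$ is exact only as $d$ grows. The body $K$ must be known. The bound on $\chi$ excludes systems in which a few modes grow much faster than the rest. We do not treat densities that vanish at the boundary, and we do not find the sharp constant in operator norm.

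## References

1. Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
2. Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman. Learning the uncertainty sets for control dynamics via set membership. arXiv:2309.14648.
3. H. Xu, Y. Li. On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets. arXiv:2406.00574.
4. X. Zeng, J. Yu, N. Ozay. System identification under bounded noise: optimal rates beyond least squares. arXiv:2503.16817.
5. M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing. COLT, 2018.
6. S. Tu, R. Frostig, M. Soltanolkotabi. Learning from many trajectories. JMLR, 2024.
7. Y. Hu, N. Li. Joint identification of linear dynamics and noise covariance via distributional estimation. arXiv:2604.14130.
8. Y. Yi, M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. Bernoulli, 2024.
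9. K. Hirano, J. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. Econometrica, 2003.
10. V. Chernozhukov, H. Hong. Likelihood estimation and inference in a class of nonregular econometric models. Econometrica, 2004.
11. M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. Phys. Rev. Lett., 1991.
12. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
13. D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. PNAS, 2013.
14. S. Gupta, J. Lee, E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497.
15. J. Hörrmann, D. Hug, M. Reitzner, C. Thäle. Poisson polyhedra in high dimensions. Adv. Math., 2015.
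16. M. Talagrand. *Mean Field Models for Spin Glasses.* Springer, 2011.
17. A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecomm., 2008.
18. H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. GAFA Seminar Notes, 2020.
19. C. Petty. Surface area of a convex body under affine transformations. Proc. AMS, 1961.
20. K. Ball. Volume ratios and a reverse isoperimetric inequality. J. London Math. Soc., 1991.
21. M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
22. C. Schütt, E. Werner. The convex floating body. Math. Scand., 1990.
23. R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. *Convex Geometric Analysis*, 1999.
24. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inven. Anal., 2023.
25. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
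26. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. IHP Probab. Stat., 2019.
27. G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge, 2017.
28. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
29. R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. GAFA Seminar Notes, 2014.

## Appendix A. Supporting Proofs for the Poisson Cell

We use the standard facts in Appendix C throughout. Let $d$ be large and $\chi\le d^{c_0}$, and put
$$
\lambda=d^{-c_0},\qquad\eta=d^{-4}.
$$
The constant $c_0\le1/10$ is chosen at the end, and the exponents in the lemmas do not depend on it. We write $X\prec Y$ for $X\le C(\chi\lambda^{-1}\log d)^CY$.

### A.1 A Bayesian Model

Let $J$ be a real random variable with log-concave distribution function $k$. Draw $\theta\sim\mathsf N(0,\lambda^{-1}I_D)$. Given $\theta$, observe a Poisson process $\Xi$ of points $z=(a,y)$ with intensity
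$$
k_z(\theta)\,dz,\qquad k_z(\theta)=k(y-\langle a,\theta\rangle),\qquad dz=dy\,\nu(da).
$$
The case $J=0$ is the *hard model*. The other models arise from it by adding an independent copy of $J$ to each $y$.

We have $\int(k(y-b)-k(y))\,dy=-b$ and $\int a\,d\nu=0$. Hence the exponential factor in the Poisson likelihood does not depend on $\theta$, and the posterior is
$$
\mu(d\theta)\propto e^{-\lambda|\theta|^2/2}\prod_{z\in\Xi}k_z(\theta)\,d\theta .
$$
It is $\lambda$-strongly log-concave. Let $\bar\theta$ be its mean and $P$ its expected covariance.

Until Section A.5, take $J=-\eta E$ with $E$ standard exponential, so that $k(y)=\min(1,e^{y/\eta})$. Define
$$
F(z)=\mathbb E_\mu k_z,\qquad f=\partial_yF,\qquad\psi=f/F,\qquad\alpha(a)=\mathbb E\int\psi^2F\,dy .
$$
Thus $F(a,\cdot)$ is the posterior distribution function of $\langle a,\theta\rangle+J$. The function $\psi$ is nonincreasing in $y$ and at most $1/\eta$. In particular, $\alpha\le1/\eta$.

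Adding $z$ to the data changes $\mu$ into $k_z\mu/F(z)$. Under this measure, $(k'/k)(y-\langle a,\theta\rangle)$ has mean $\psi(z)$. For two points, write $F_{12}=\mathbb E_\mu k_{z_1}k_{z_2}$, $\psi_1=\psi(z_1)$ and $\psi_{1|2}=\partial_{y_1}F_{12}/F_{12}$.

**Lemma A.1 (Influence of one wall).** For every unit $v$ and every $a_1$,
$$
\mathbb E\int\frac{\operatorname{Cov}_\mu(\langle v,\theta\rangle,k_z)^2}{F(z)}\,dz\le\frac2\lambda,
\qquad
\mathbb E\iint(\psi_{1|2}-\psi_1)^2F_{12}\,dy_1\,dz_2\le\alpha(a_1).
$$
Both bounds remain true if the projection of $\theta$ on a fixed subspace is also observed.

*Proof.* Let $\Xi_u\supset\Xi$ be the data at intensity $u\nu$, for $u>1$. For any prior and any square-integrable $X(\theta)$, we claim that
$$
\mathbb E\int\frac{\operatorname{Cov}_\mu(X,k_z)^2}{F(z)}\,dz\le\liminf_{u\downarrow1}\frac{\mathbb E(\mathbb E[X|\Xi_u])^2-\mathbb E(\mathbb E[X|\Xi])^2}{u-1}. \tag{A.1}
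$$
Take a bounded function $\xi(\Xi,z)$ that vanishes for large $|y|$, and put $U=\sum_{z\in\Xi_u\setminus\Xi}\xi(\Xi,z)$. Then
$$
\mathbb E[(X-\mathbb E_\mu X)U]=(u-1)\,\mathbb E\!\int\xi\operatorname{Cov}_\mu(X,k_z)\,dz,\qquad
\mathbb EU^2=(u-1)\,\mathbb E\!\int\xi^2F\,dz+O((u-1)^2).
$$
In the first expectation we may replace $X$ by $\mathbb E[X|\Xi_u]$. Cauchy–Schwarz and a supremum over $\xi$ give (A.1).

Now display the dependence on $(u,\lambda,\eta)$. Multiplying $\theta$ and all $y$ by $u$ shows that
$$
P(u,\lambda,\eta)=u^{-2}P(1,\lambda/u^2,u\eta),\qquad\alpha(u,\lambda,\eta)=u\,\alpha(1,\lambda/u^2,u\eta).
$$
Raising $\lambda$ amounts to adding a Gaussian observation of $\theta$ and translating. Raising $\eta$ amounts to adding independent noise to $J$, since the exponential law is self-decomposable. The functional $F\mapsto\int f^2/F$ is convex and translation invariant. Jensen's inequality therefore gives
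$$
P(u,\lambda,\eta)\succeq u^{-2}P,\qquad\alpha(u,\lambda,\eta)\le u\alpha .
$$
The first bound follows from (A.1) and $P\preceq I/\lambda$. For the second, apply (A.1) to the prior reweighted by $k_{z_1}$, with $X=(k'/k)(y_1-\langle a_1,\theta\rangle)$. Then integrate over $y_1$ using Fatou's lemma. Observing a projection of $\theta$ changes none of these steps. ∎

### A.2 Smoothness of the Marginals

**Lemma A.2.** For every unit $v$, the posterior law of $\langle v,\theta\rangle$ has expected Fisher information at most $C$. Consequently,
$$
P\succeq cI,\qquad\mathbb E\int\psi^3F\,dy\le\min(C|a|^{-2},\eta^{-2}). \tag{A.2}
$$
For each $n$ and $t$, the last bound has $L^2(Q_t)$ norm at most $C$ as a function of $x$, where $a=nx^\top$.

*Proof.* Hardy's inequality, applied to $f\circ F^{-1}$ on $(0,1)$, gives
$$
\Big(\int\psi^2F\Big)^2\le\int\psi^3F\le4\int\frac{f'^2}{f}. \tag{A.3}
$$
Write $\theta_S$ for the projection of $\theta$ on a subspace $S$. Let $I_j$ be the supremum of the expected Fisher information of $\langle v,\theta\rangle$ given $(\Xi,\theta_S)$, over $\dim S\le j$ and unit $v\perp S$.

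Fix such $S$ and $v$. Put $S'=S+\mathbb Rv$, and compute $\mu,F,\psi,\alpha$ with $\theta_{S'}$ observed. The score of a marginal is the conditional mean of the full score. Here it equals
$$
-\lambda\langle v,\theta\rangle-U,\qquad U=\sum_{z\in\Xi}\langle a,v\rangle\,\psi(z;\Xi\setminus z).
$$
By the Mecke formula,
$$
\mathbb EU^2=\int\langle a,v\rangle^2\alpha\,d\nu+\mathbb E\iint\langle a_1,v\rangle\langle a_2,v\rangle\,\psi_{1|2}\psi_{2|1}F_{12}\,dz_1dz_2 .
$$
Expand
$$
\psi_{1|2}\psi_{2|1}F_{12}=(\psi_{1|2}-\psi_1)(\psi_{2|1}-\psi_2)F_{12}+\psi_1\partial_{y_2}F_{12}+\psi_2\partial_{y_1}F_{12}-\psi_1\psi_2F_{12}.
$$
The two middle terms each integrate to one over $(y_1,y_2)$, so they contribute zero by (4.2). The last term contributes
$$
-\mathbb E\,\mathbb E_\mu\Big(\int\langle a,v\rangle\psi(z)k_z\,dz\Big)^2\le0 .
$$
Cauchy–Schwarz and Lemma A.1 bound the contribution of the first term. We obtain
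$$
\mathbb EU^2\le2\int\langle a,v\rangle^2\alpha\,d\nu. \tag{A.4}
$$
In particular, $I_j\le C/\eta$ for all $j$.

Let $a'$ be the component of $a$ orthogonal to $S'$. Adding $J$ does not increase Fisher information, so (A.3) gives $\alpha(a)\le2\sqrt{I_{j+1}}/|a'|$.

Suppose that $j\le\log d$. For fixed $n$ and $t$, we have $\mathbb E|a'|^2\ge1-(j+1)\chi/d$. By Fact C.2, $|a'|<1/2$ has $Q_t$-probability at most $\eta^4$. On this event use $\alpha\le1/\eta$, Cauchy–Schwarz, and moment comparison for $\langle a,v\rangle$. Then (A.4) yields
$$
I_j\le C\big(1+\sqrt{I_{j+1}}\big).
$$
Iterating from $j=\lfloor\log d\rfloor$ down to zero gives $I_0\le C$.

The Cramér–Rao and Jensen inequalities give $P\succeq cI$. The other claims follow from (A.3) and $Q_t(|x|<1/2)\le\eta^4$. ∎

### A.3 Gaussian Approximation of the Marginals

Fix $n$ and $t$, and write $R=R_t$. Define
$$
X=(\theta-\bar\theta)^\top n,\qquad Y=X^\top RX,\qquad q=\mathbb E_\mu Y,\qquad s^2=\mathbb Eq .
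$$
Since $\operatorname{tr}R=1$, the number $s^2$ lies between the extreme eigenvalues of $P$. Thus $c\le s^2\le1/\lambda$.

**Lemma A.3.** $\operatorname{Var}(q)\prec d^{-1/4}$.

*Proof.* The variable $q$ is a function of two independent objects: $\theta$, and the Poisson process of pairs $(a,y-\langle a,\theta\rangle)$. With the latter fixed, changing $\theta$ translates $\mu$ and tilts it linearly. Hence $\nabla_\theta q=-\lambda\operatorname{Cov}_\mu(Y,\theta)$. The Gaussian and Poisson Poincaré inequalities give
$$
\operatorname{Var}(q)\le\mathbb E\operatorname{Var}_\mu Y+\mathbb E\int(\mathsf D_zq)^2F\,dz ,
$$
where $\mathsf D_zq$ is the change in $q$ when $z$ is added. Poincaré's inequality for $\mu$ gives $\operatorname{Var}_\mu Y\prec1/d$.

Call $z$ *bad* if $\psi(z)>d^{3/4}$ or $F(z)<d^{-3}$. By (A.2), the first set has expected $F\,dz$-mass at most $CDd^{-9/4}$. Below the median, $1/\psi$ is at most a constant times the standard deviation. So the second set has mass $\prec Dd^{-3}$. Since $|\mathsf D_zq|\le1/\lambda$, bad points contribute $\prec d^{-1/4}$.

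For the remaining points, write
$$
\mathsf D_zq=\frac{\operatorname{Cov}_\mu(Y,k_z)}{F(z)}-\delta_z,\qquad
\delta_z=\Big|R^{1/2}\frac{\operatorname{Cov}_\mu(X,k_z)}{F(z)}\Big|^2 .
$$
The updated posterior has relative entropy at most $\log(1/F(z))$ with respect to $\mu$. Hence $\delta_z\prec1/d$ by Fact C.3. Lemma A.1 gives $\mathbb E\int\delta_zF\,dz\le2/\lambda$. The contribution of $\delta_z^2$ is therefore $\prec1/d$.

At these points $1/F\le d^{3/4}/f$. It remains to prove that
$$
\int\frac{\operatorname{Cov}_\mu(Y,k_z)^2}{f(z)}\,dz\le\frac{\operatorname{Var}_\mu Y}{\beta\lambda}. \tag{A.5}
$$
For bounded, compactly supported $\xi$, let $U=\int\xi(z)k_z\,dz$. By (4.2) and Jensen's inequality,
$$
\mathbb E_\mu|\nabla U|^2\le\frac1\beta\,\mathbb E_\mu\int\Big(\int\xi(a,y)k'(y-\langle a,\theta\rangle)\,dy\Big)^2d\nu\le\frac1\beta\int\xi^2f\,dz .
$$
Apply Poincaré's inequality to $U$, apply Cauchy–Schwarz to $\operatorname{Cov}_\mu(Y,U)$, and take the supremum over $\xi$. This proves (A.5). ∎

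Now let $x\sim Q_t$ be independent, and put $a=nx^\top$ and $Z=\langle X,x\rangle$. From here on, measure $y$ from $\langle a,\bar\theta\rangle$. Define
$$
g(y)=\frac{\varphi(y/s)}{s\,\Phi(y/s)} .
$$
The inverse Mills ratio has bounded first and second derivatives, so the same holds for $g$. The mean of $g$ under $\mathsf N(0,s^2)$ is $\beta/s$.

Given the data, $X$ has Poincaré constant at most $1/\lambda$. The Poincaré constant of $x$ is $\prec1/d$. For a 1-Lipschitz function $\xi$ and a matrix $M$, it follows that:

- (a) $\mathbb E_X\xi(Z)$ is $\lambda^{-1/2}$-Lipschitz in $x$, so its fluctuation in $L^4(Q_t)$ is $\prec d^{-1/2}$.
- (b) $\mathbb E_x\xi(Z)$ is $\sqrt{\chi/d}$-Lipschitz in $X$, so its variance is $\prec1/d$.
- (c) $\operatorname{Var}_x(x^\top Mx)\prec|M|^2/d^2$.

**Lemma A.4.** For 1-Lipschitz $\xi$, the difference between $\mathbb E_{X,J}\,\xi(Z+J)$ and the mean of $\xi$ under $\mathsf N(0,s^2)$ has $L^4$ norm $\prec d^{-c}$, taken over $x$ and the data. Moreover,
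$$
\Big\|\,\mathbb E\int(\psi-g)^2F\,dy\,\Big\|_{L^2(Q_t)}\prec d^{-c}. \tag{A.6}
$$

*Proof.* Condition on the data. Let $M(X)$ be a Stein kernel of $X$ with $\mathbb E|M|^2\le d/\lambda^2$. Then $\operatorname{tr}(MR)$ has mean $q$ and $L^2$ norm $\prec1$. If $|u'|,|u''|\le1$, then (c) and (b) give
$$
\mathbb E[Zu(Z)]=\mathbb E[x^\top Mx\;u'(Z)]\approx\mathbb E[\operatorname{tr}(MR)\,\mathbb E_xu'(Z)]\approx q\,\mathbb Eu'(Z),
$$
with both errors $\prec d^{-1/2}$. By Stein's method, the Wasserstein distance from $Z$ to $\mathsf N(0,s^2)$ is $\prec d^{-1/2}+|q-s^2|$. The first claim follows from (a), Lemma A.3, $q\le1/\lambda$ and $\mathbb E|J|=\eta$.

Let $e(y)=F(a,y)-\Phi(y/s)$. Apply the first claim to ramps of width $d^{-c'}$ at $d^{c'}$ equally spaced Gaussian quantiles, with $c'$ small. This shows that $\|e\|_\infty$ has $L^4$ norm $\prec d^{-c}$, for a smaller $c$.

For $H\ge1$, let $u=\min(\psi,H)-\min(g,H)$. This function is bounded by $H$, has total variation at most $2H$, and satisfies $u^2\le u(\psi-g)$. Since $(\psi-g)F=e'-ge$, integration by parts gives
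$$
\int u^2F\le2H\|e\|_\infty+H\int g|e| .
$$
The function $g$ grows linearly at $-\infty$ and has Gaussian decay at $+\infty$. The moment bounds for $Z+J$ therefore give
$$
\int g|e|\prec(1+|x|)^C\|e\|_\infty^{1/2},\qquad\int g^3F\prec(1+|x|)^C .
$$
The two truncation errors have squared $L^2(F\,dy)$ norms at most $H^{-1}\int\psi^3F$ and $H^{-1}\int g^3F$. By Lemma A.2, the left side of (A.6) is $\prec Hd^{-c}+1/H$. Optimize over $H$. ∎

### A.4 The Covariance Identity

**Lemma A.5.** Let $\mathcal J=\beta\int s^{-1}\,a\otimes a\,d\nu$, where $s$ depends on $(n,t)$. Then
$$
\|(\lambda I+\mathcal J)P-I\|_{\rm op}\prec d^{-c}.
$$

*Proof.* The posterior score has mean zero, so
$$
\lambda\bar\theta=-\sum_{z\in\Xi}a\,\psi(z;\Xi\setminus z).
$$
Fix unit matrices $v,v'$. Pair this identity with $v$, multiply by $\langle v',\theta\rangle$, and apply the Mecke formula. Using $\int\psi F\,dy=1$ and $\int a\,d\nu=0$, we get
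$$
\langle v,(I-\lambda P)v'\rangle=-\mathbb E\int\langle a,v\rangle\,\psi(z)\operatorname{Cov}_\mu(k_z,\langle v',\theta\rangle)\,dz. \tag{A.7}
$$
By (A.6) and moment comparison, $\mathbb E\int\langle a,v\rangle^2(\psi-g)^2F\,dz\prec d^{-c}$. Cauchy–Schwarz and Lemma A.1 let us replace $\psi$ by $g$ in (A.7), at a cost $\prec d^{-c}$. After integrating over $y$, the right side becomes
$$
\mathbb E\operatorname{Cov}_\mu(U,\langle v',\theta\rangle),\qquad U=\int\langle a,v\rangle\,\mathbb E_J\log\Phi\Big(\frac{Z+J}s\Big)\,d\nu .
$$

Put $r(y)=\mathbb E_Jg(y+J)-\beta/s$. Then
$$
\nabla U=\mathcal Jv+\int n\Big(\sum_t\rho_tW_{n,t}\Big)^{\!\top}d\sigma(n),\qquad
W_{n,t}=\mathbb E_x\big[\langle x,v^\top n\rangle\,r(Z)\,x\big].
$$
We claim that, in $L^2$ over $\theta$ and the data,
$$
\|W_{n,t}\|_{L^2}\prec d^{-1-c}\,|v^\top n|. \tag{A.8}
$$
Recall that $\sum_t\rho_t=d/\beta$ and $\int nn^\top d\sigma=I$. So (A.8) implies $\|\nabla U-\mathcal Jv\|_{L^2}\prec d^{-c}$. Poincaré's inequality then lets us replace $U$ by $\langle\mathcal Jv,\theta\rangle$, which proves the lemma.

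To prove (A.8), replace $v^\top n$ by a unit vector $b$. The posterior mean of $W$ is $\mathbb E_x[\langle x,b\rangle(\mathbb E_Xr(Z))\,x]$. Its norm is $\prec d^{-1}\|\mathbb E_Xr(Z)\|_{L^4(Q_t)}$. By Lemma A.4, this is $\prec d^{-1-c}$ in $L^2$ over the data.

For the fluctuation of $W$, let $\omega=\langle x,b\rangle r'(Z)$, so that $\nabla_XW=\mathbb E_x[\omega\,xx^\top]$. By (c) and duality,
$$
|\nabla_XW|\prec d^{-1/2}|\mathbb E_x\omega|+d^{-3/2}.
$$
As a function of $X$, $\mathbb E_x\omega$ has gradient $\mathbb E_x[\langle x,b\rangle r''(Z)x]$, whose norm is $\prec1/d$. Its mean is $\operatorname{Cov}_x(\langle x,b\rangle,\mathbb E_Xr'(Z))$, which is $\prec1/d$ in absolute value by (a). Hence $\|\mathbb E_x\omega\|_{L^2}\prec1/d$. Poincaré's inequality now bounds the fluctuation of $W$ by $\prec d^{-3/2}$. ∎

### A.5 Proof of Theorem 4.2

**The softened model.** Choose $c_0$ so small that the error in Lemma A.5 is at most $\lambda$ for large $d$. Let $p_-$ and $p_+$ be the extreme eigenvalues of $P$. Every $s^2$ lies between them, so (4.2) gives
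$$
p_+^{-1/2}I\preceq\mathcal J\preceq p_-^{-1/2}I .
$$
Testing Lemma A.5 on the two corresponding eigenvectors yields
$$
\sqrt{p_+}\le1+\lambda,\qquad\lambda p_-+\sqrt{p_-}\ge1-\lambda .
$$
Thus $\|P-I\|_{\rm op}\lesssim\lambda$.

**The flat limit.** Let $P_{\rm hard}(\lambda')$ be the expected posterior covariance in the hard model with prior precision $\lambda'$. Translated by $-\theta$, this posterior has density proportional to
$$
\mathbf 1_{\mathcal Z}(h)\exp\big(-\lambda'|h|^2/2-\sqrt{\lambda'}\langle G,h\rangle\big),
$$
with $G$ independent of $\mathcal Z$. The second moment of the error of the posterior mean is also $P_{\rm hard}(\lambda')$. Let $\lambda'\downarrow0$, using Lemma B.2 for domination. This proves the identity in Theorem 4.2 and shows that $P_{\rm hard}(\lambda')\uparrow P_0$.

**Lower bound.** Revealing the variables $J$ recovers the hard model. Given $\theta$ and $\Xi$, they are independent, and the one at $z$ is conditioned on an event of probability $k_z(\theta)$. Their mutual information with $\theta$, given $\Xi$, is therefore at most
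$$
\mathbb E\sum_{z\in\Xi}\log\frac1{k_z(\theta)}=\frac{\eta D}\beta .
$$
By Fact C.3,
$$
P_0\succeq P_{\rm hard}(\lambda)\succeq P-\frac{2\eta D}{\beta\lambda}I\succeq(1-C\lambda)I .
$$

**Upper bound.** Let $0<\delta\le1$. Split the hard data at intensity $(1+\delta)\nu$ at random into parts of intensities $\nu$ and $\delta\nu$. Soften the first part as before. Soften the second with the logistic function $k(b)=(1+e^{-b/L})^{-1}$, where $L=C\delta^{-1}\log d$.

Let $\Omega$ be the Hessian, at the true $\theta$, of the negative log-likelihood of the second part. Write $b=y-\langle a,\theta\rangle$. For every $r\ge1$,
$$
\Omega\succeq\frac{e^{-r}}{4L^2}\sum_{0\le b\le rL,\ |a|\le2}a\otimes a .
$$
The sum has mean at least $c\delta rL\,I$. By the matrix Chernoff bound, it is at least $I$ except with probability $De^{-c\delta rL}\le e^{-3r}$. Hence $\mathbb E\lambda_{\min}(\Omega)^{-2}\lesssim L^4$.

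A posterior sample and $\theta$ have the same joint law with the data. The Brascamp–Lieb and Jensen inequalities therefore give
$$
\mathbb E\|\operatorname{Cov}_\mu\theta\|_{\rm op}^2\lesssim L^4 \tag{A.9}
$$
in this combined model, at every prior precision. By Fact C.7, lowering the precision from $\lambda$ to any $\lambda'>0$ increases the expected covariance by at most $C\lambda L^4I$. The hard data are more informative than the combined data. At intensity $(1+\delta)\nu$, the cell has the law of $\mathcal Z/(1+\delta)$. Thus
$$
(1+\delta)^{-2}P_0\preceq P+C\lambda L^4I .
$$
Take $\delta=\lambda^{1/8}$.

**General norms.** Take $\delta=1$. By (A.9) and Fact C.8, the posterior mean in the combined model has squared risk $\lesssim\log^4(d)\,\mathbb E\|G\|^2$. By the triangle and Jensen inequalities, the posterior mean in the hard model has at most four times this risk. Let $\lambda'\downarrow0$. ∎

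## Appendix B. Supporting Proofs for the Reduction

### B.1 The Fixed Points and the Boundary

The maps defining $\Pi$ and $\Upsilon$ in (2.1) are monotone and homogeneous of degree $1/2$. They are therefore $1/2$-contractions for the complete metric
$$
\operatorname{dist}(M,M')=\inf\{u:e^{-u}M\preceq M'\preceq e^uM\}.
$$
This is the argument used for Lewis weights in [21]. It gives existence and uniqueness. It also shows that changing each $\Sigma_t$ by a factor $e^{\pm u}$ changes $\Upsilon$ by at most $e^{\pm3u}$.

Under $w\mapsto Mw$, the $\sigma$-integral of a 1-homogeneous function transforms by $n\mapsto M^{-\top}n$. Hence $\Pi\mapsto M\Pi M^\top$. The same rule for $\Upsilon$ is immediate.

Suppose that the noise is uniform and $\Pi=I$. Then $\sigma$ is centered and has mass $d$.

- The inradius is at least volume divided by surface area, which is $1/d$.
- For unit $v$, we have $\int|\langle n,v\rangle|d\sigma\ge1$. This gives part 3 of Assumption 2.1.
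- The last integral equals $2\operatorname{vol}(K|v^\perp)/\operatorname{vol}(K)$. Also, $\operatorname{vol}(K)$ is at least $\operatorname{vol}(K|v^\perp)/d$ times the longest chord parallel to $v$. So the diameter is at most $2d$.

Thus $\zeta=2d$ works.

Return to general noise. For almost every $w\in K$, let $\delta(w)$ be its distance to $\partial K$, and let $n(w)$ be the inner normal at its unique nearest boundary point. Call $w$ *$R$-flat* if the ball of radius $R$ tangent at that point lies in $K$. The next lemma is a weighted form of the rolling ball estimate of [22].

**Lemma B.1.** The law of $(n(w),\delta(w))$ is at most $e^{\zeta b}\sigma(dn)\,db$. In particular, $\mathbb P(\delta(w)\le b)\le3d\zeta b$ for all $b>0$.

If $b\le R\le1/(2\zeta)$, then the restriction of this law to $R$-flat points with $\delta\le b$ differs from $\sigma\otimes\mathrm{Leb}_{[0,b]}$ by at most $Cd^2\zeta^3Rb$ in total variation. The same quantity bounds the probability of the other points with $\delta\le b$.

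*Proof.* Let $K_b=\{\delta\ge b\}$, which is convex. By the coarea formula, it suffices to estimate $p$-weighted area on $\partial K_b$. The nearest-point projection onto $K_b$ is 1-Lipschitz. It sends the nearest boundary point of $w\in\partial K_b$ to $w$, a displacement of $b$. This proves the upper bound.

Each point of $\partial K_R$ is the projection of an $R$-flat point of $\partial K_b$ at distance $R-b$. Next, $K_R$ contains the copy $K'$ of $K$ shrunk by the factor $1-R\zeta$ about its incenter. Projection maps $\partial K_R$ onto $\partial K'$. Both this projection and the homothety move points by at most $R\zeta^2$.

Hence the $R$-flat points of $\partial K_b$ have weighted area at least $d\,e^{-3R\zeta^3}(1-R\zeta)^{d-1}$. Compare this with the upper bound. ∎

We need one more estimate. The function $u\mapsto\mathbb P(w-uv\in K)$ is log-concave and equals one at zero. Its right derivative there is $-\int\langle n,v\rangle_+d\sigma$. Thus
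$$
\mathbb P(w-v\in K)\le e^{-|v|/\zeta}. \tag{B.1}
$$

### B.2 Moments of the Radius

Write $\operatorname{rad}\mathcal C=\sup_{h\in\mathcal C}|h|$. Sums in the rest of this appendix run over all transitions unless indicated. Note that $\sum\varepsilon_t=d/\beta$ and $\varepsilon_t\le d/(\beta\mathfrak m)$.

**Lemma B.2.** Both $\mathbb E(\operatorname{rad}\mathcal S)^4$ and $\mathbb E(\operatorname{rad}\mathcal Z)^4$ are at most $(d\zeta)^C$, with $C$ independent of $\Lambda$.

*Proof.* Let $\mathbb B_s$ be the centered ball of radius $s$. We show that each set $\mathcal C\in\{\mathcal S,\mathcal Z\}$ satisfies, with $M=CD\zeta$,
$$
\mathbb P(\mathbb B_s\not\subset\mathcal C)\le Ms,\qquad\mathbb P(h\in\mathcal C)\le(M/|h|)^{30D}. \tag{B.2}
$$
This suffices. If $\mathbb B_s\subset\mathcal C$ and $\operatorname{rad}\mathcal C>r\ge2s$, then by convexity $\mathcal C$ contains a ball of radius $s/2$ inside $\{r/4\le|h|\le r\}$. Markov's inequality for volume gives
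$$
\mathbb P(\operatorname{rad}\mathcal C>r)\le Ms+(2r/s)^D(4M/r)^{30D}.
$$
For $s=r^{-9}$ and $r\ge(4M)^3$, this is at most $(M+1)r^{-9}$.

The first bound in (B.2) is a union bound, using Lemma B.1 for $\mathcal S$. For the second, moment comparison and (4.2) give
$$
\mathbb P(h\in\mathcal Z)=\exp\Big(-\int\langle a,h\rangle_+d\nu\Big)\le e^{-c|h|}.
$$

For $\mathcal S$, split the data into $60D$ nearly equal blocks. These are groups of trajectories in case (i) and consecutive time intervals in case (ii). Condition on the earlier blocks, and let $U$ be the sum of $\varepsilon_t|h\hat x_t|$ over the current one. It is a seminorm of a log-concave vector.

Its conditional mean is at least $c|h|/D$. In case (i), this follows from (4.1) and $\mathbb E|h\hat x_t|\gtrsim\mathbb E|h\hat x_t|^2/|h|$. In case (ii), it follows because the conditional covariance of $x_t$ is at least $\frac34\Sigma_\infty$ after the first $\tau$ steps of the block.

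By (B.1), the indicator that $h$ has survived so far, multiplied by the running value of $e^{U/\zeta}$, is a supermartingale. Together with Fact C.1, this bounds the conditional probability that $h$ survives the block by
$$
\inf_{u>0}\big(CDu/|h|+e^{-u/\zeta}\big)\le(M/|h|)^{1/2}.
$$
Multiply over the blocks. ∎

### B.3 Proof of Proposition 4.1

Call an event *likely* if it fails with probability at most $(d\zeta)^C/\Lambda$, with $C$ independent of $\Lambda$. Call a transition *active* if $b_t:=\delta(w_t)/\varepsilon_t\le\Lambda^3$. Activity is independent across transitions, and the activity of $t$ is independent of $x_t$. The expected number of active transitions is at most $\Lambda^4$.

**Discarding distant constraints.** By Lemma B.2, both sets are likely to lie in $\mathbb B_\Lambda$. An inactive transition can cut this ball only if $|\hat x_t|>\Lambda^2$ and $\delta(w_t)\le\varepsilon_t\Lambda|\hat x_t|$. By Lemma B.1, the total probability of this is at most
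$$
3d\zeta\Lambda\sum\varepsilon_t\,\mathbb E\big[|\hat x_t|\mathbf 1\{|\hat x_t|>\Lambda^2\}\big]\lesssim d^2\zeta/\Lambda .
$$
The same argument handles Poisson constraints with $b>\Lambda^3$.

**Making the regressors independent.** The *memory* of a transition consists of all earlier noises of its trajectory in case (i), and of the preceding $\ell$ noises in case (ii). Let $\hat x'_t$ be the part of $\hat x_t$ generated by its memory. It is likely that all active transitions satisfy
$$
|\hat x_t|\le\Lambda^2,\qquad|\hat x_t-\hat x_t'|\le\Lambda^{-4}.
$$
This follows from fourth moments and, in case (ii), from $A^\ell\Sigma_\infty(A^\ell)^\top\preceq4^{-\Lambda}\Sigma_\infty$.

Except with probability $C\Lambda^9/\mathfrak m$, the memories of active transitions are disjoint and contain no active index. In case (ii), with the same exception, no active index is at most $\ell$.

Condition on the active set and its noises. The other noises are then independent, each conditioned to be inactive. Removing this conditioning inside the memories costs at most $C\Lambda^9/\mathfrak m$ in expected total variation. After this change, the active $\hat x_t'$ are independent with laws $Q_t$.

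Apply Lemma B.1 with $R=\Lambda^{-20}$, followed by Le Cam's inequality. We obtain a coupling in which it is likely that all active noises are $R$-flat, and that the pairs
$$
(a_t,b_t),\qquad a_t=n(w_t)\hat x_t'^{\top},
$$
are exactly the Poisson points with $b\le\Lambda^3$.

**Straightening the boundary.** The body $K$ lies between the tangent ball and the tangent half-space. So $w-v\in K$ implies $\langle n,v\rangle\le\delta$. Conversely, $w-v\in K$ follows from $\langle n,v\rangle\le\delta-(\delta+|v|)^2/(2R)$.

For $|h|\le\Lambda$, each active constraint therefore lies between the two constraints $\langle a_t,h\rangle\le b_t\pm\Lambda^{-2}$. It is likely that every $b_t\ge1/\Lambda$. On the intersection of these events,
$$
(1-1/\Lambda)\mathcal Z\subset\mathcal S\subset(1+1/\Lambda)\mathcal Z .
$$
The two uniform laws are then within $CD/\Lambda$ in total variation. Using Lemma B.2, with Cauchy–Schwarz on the complementary event, the quantity in Proposition 4.1 is at most $(d\zeta)^C\Lambda^{-1/2}$. Choose $\Lambda$ to make this at most $d^{-2}$. ∎

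### B.4 Proof of Proposition 4.3

**The hypotheses persist on the support of the prior.** The total variation of $p$ in any unit direction is at most $d+\zeta$. This bounds every one-dimensional marginal density, so $\Sigma_{\mathcal W}\succeq c(d+\zeta)^{-2}I$. Let $B$ be in the support of the prior.

In case (i),
$$
\vartheta^2:=\sum_{t\le T}\mathbb E|\Sigma_{\mathcal W}^{-1/2}(B-A)x_t|^2\le\Lambda^8/m^2 .
$$
Drive $B$ by the same noise, and call its state $x_t^B$. Then $x_t^B-x_t=\sum_{j<t}A^{t-1-j}(B-A)x^B_j$. Let $\vartheta_B$ be defined like $\vartheta$, with $x^B$ in place of $x$. Cauchy–Schwarz gives
$$
\|\langle v,x_t^B-x_t\rangle\|_{L^2}\le\vartheta_B\,(v^\top\Sigma_tv)^{1/2}.
$$
Hence $\vartheta_B\le(1+\vartheta_B)\vartheta$. All the $\Sigma_t$ therefore change by a factor $1\pm C\vartheta$. By Section B.1, so do $\Upsilon$ and $\chi$.

In case (ii), use the operator norm in coordinates where $\Sigma_\infty=I$. Then $\|A\|\le1$, $\|A^\tau\|\le\frac12$ and $\tau\|B-A\|\le\Lambda^{-30}$. It follows that $\|B^\tau\|\le0.6$, and that $\|B^j\|\le2$ for $j\le\tau$. The identity
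$$
\Sigma_\infty(B)-I=\sum_{j\ge0}B^j(BB^\top-AA^\top)(B^j)^\top
$$
shows that $\Sigma_\infty$ changes by a factor $1\pm C\Lambda^{-30}$. Also, $\tau$ at most doubles.

In both cases, Section B.3 and Theorem 4.2 apply at $B$. The rescaling at $B$ agrees with that at $A$ up to a factor $1\pm1/d$.

**The posterior is nearly uniform on the membership set.** Draw $B$ from the prior, and define $\mathcal S$ at $B$. The posterior, translated and rescaled, is always supported on $\mathcal S$. It is likely that $\mathcal S\subset\mathbb B_\Lambda$, and that the prior density is constant on this ball.

On $\mathcal S$, the log-likelihood then differs from its value at zero by at most
$$
\Lambda\Big|\sum\varepsilon_t\nabla V(w_t)\hat x_t^\top\Big|+\zeta\Lambda^2\sum\varepsilon_t^2|\hat x_t|^2 .
$$
The second sum has mean $\lesssim d^2/\mathfrak m$. The first is a martingale plus $\mathbb E\nabla V(w)\,(\sum\varepsilon_t\hat x_t)^\top$. Both parts have second moment $\lesssim\zeta^2d^2/\mathfrak m$. For the latter part, use independence of trajectories in case (i) and geometric decay of correlations in case (ii).

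It is thus likely that the posterior is within $1/\Lambda$, in total variation, of the uniform law on $\mathcal S$. By Lemma B.2, their covariances differ in expectation by at most $(d\zeta)^C\Lambda^{-1/2}$. Proposition 4.1 and Theorem 4.2, applied at $B$, complete the proof. ∎

## Appendix C. Standard Facts

**Fact C.1 (Prékopa, Borell, Latała [23]).** Products, linear images and convolutions of log-concave laws are log-concave. If $U$ is a seminorm of a log-concave vector, then $\|U\|_{L^r}\le Cr\,\mathbb EU$ for $r\ge1$. If also $\mathbb EU>0$, then $\mathbb P(U\le u\,\mathbb EU)\le Cu$. A real log-concave law with standard deviation $s$ has a log-concave distribution function, and its density at the median is at least $c/s$.

**Fact C.2 ([24, 25]).** A log-concave vector $X\in\mathbb R^d$ has Poincaré constant $C_P\le C\log(2d)\|\operatorname{Cov}X\|_{\rm op}$. Under a Poincaré inequality, a 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $Ce^{-cu/\sqrt{C_P}}$.

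**Fact C.3 (Brascamp–Lieb and transport inequalities [25]).** Let $\mu\propto e^{-U-U'}$, with $U'$ convex and $\nabla^2U\succ0$. Then $\operatorname{Var}_\mu\xi\le\mathbb E_\mu\langle(\nabla^2U)^{-1}\nabla\xi,\nabla\xi\rangle$. If $\nabla^2U\succeq\lambda I$, then the means of $\mu$ and any $\mu'$ are at squared distance at most $2\,\mathrm{KL}(\mu'\|\mu)/\lambda$.

**Fact C.4 (Stein kernels [26] and Stein's method).** A centered vector $X$ with Poincaré constant $C_P$ has a matrix function $M(X)$ with $\mathbb E|M|^2\le C_P\mathbb E|X|^2$, such that $\mathbb E\langle X,\xi(X)\rangle=\mathbb E\langle M,\nabla\xi\rangle$ for Lipschitz vector fields $\xi$. If $|\mathbb E[Zu(Z)-s^2u'(Z)]|\le\epsilon$ whenever $|u'|,|u''|\le1$, then $W_1(Z,\mathsf N(0,s^2))\le C\epsilon(s^{-1}+s^{-2})$.

**Fact C.5 (Poisson processes [27]).** For a Poisson process $\Xi$ with intensity $\iota$, the Mecke formula and the Poincaré inequality state that
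$$
\mathbb E\sum_{z\in\Xi}\xi(\Xi\setminus z,z)=\mathbb E\int\xi(\Xi,z)\,d\iota,\qquad
\operatorname{Var}\xi(\Xi)\le\mathbb E\int(\mathsf D_z\xi)^2d\iota .
$$
Le Cam's inequality states that independent points, present with probabilities $p_j$, form a process within $\sum_jp_j^2$ in total variation of the Poisson process with the same intensity.

**Fact C.6 (Matrix Chernoff [28]).** Consider a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $4$, whose total mean is at least $uI$. Its least eigenvalue is below $u/2$ with probability at most $De^{-u/32}$. The same holds for Poisson sums, by taking limits.

**Fact C.7 (Gaussian observations; see [24]).** Suppose one additionally observes $\theta+G/\sqrt u$. The derivative in $u$ of the expected posterior covariance is minus the expected square of the posterior covariance.

**Fact C.8 ([29], combined with [24]).** For a centered log-concave $X\in\mathbb R^D$ and any norm,
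$$
\mathbb E\|X\|^2\le C\log^2(2D)\,\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|G\|^2 .
$$
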